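\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bg}{\boldsymbol{\gamma}}

\begin{document}

\title[Dual attainment in martingale entropy transport]{Dual Attainment and Boundary Blow-up in Martingale Logarithmic Entropy Transport Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when the supremum in the Kantorovich duality of Chung and Trinh is attained. We consider their martingale problem with logarithmic entropies on a convex body, with the first density bounded above and the second bounded away from zero. On intervals, balls and other uniformly convex bodies of power type, bounded dual maximizers exist for all costs with modulus of continuity $\omega$ if and only if $\int_0^1\omega(t)t^{-1}dt<\infty$. When this integral diverges, the optimal potential can blow up at the boundary like the square root of the truncated integral, even if both measures are Lebesgue measure, and it cannot blow up faster. On cubes of dimension at least three, bounded maximizers can fail to exist for a $C^\infty$ cost, and the largest possible growth for $C^m$ costs, $1\le m<\infty$, is of order $\log\log(1/\mathrm{dist})$.
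\end{abstract}

\maketitle

\section{Introduction}

For a continuous cost on compact metric spaces, the dual of the Monge--Kantorovich problem has a continuous maximizer. Liero, Mielke and Savar\'e \cite[Section 4.4]{LMS18} proved that this remains true for a large class of optimal entropy transport problems, in which the marginal constraints are replaced by divergences. Their result covers the logarithmic entropy and all nonzero measures.

The situation is different under a martingale constraint. With prescribed marginals, dual maximizers need not exist \cite{BHP}, although on the line they can be recovered in a quasi-sure sense \cite{BNT}. Beiglb\"ock, Lim and Ob\l\'oj \cite{BLO} showed that for compactly supported marginals on the line, pointwise maximizers exist for $C^2$ costs and can fail to exist for $C^{2-\varepsilon}$ costs. De March \cite{DM} showed that the positive result does not extend to higher dimensions. Bounded maximizers are available under a strong irreducibility condition which keeps the first marginal away from the boundary of the convex hull of the support of the second \cite{CMS}. See also \cite{CXZ} for attainment with a Wasserstein penalty and an entropic regularization of the plan.

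Chung and Trinh \cite{CT} combined entropy transport with the weak transport costs of \cite{GRST}. One instance of their theory is the martingale optimal entropy transport (MOET) problem. A version over probability measures was introduced earlier by Doldi and Frittelli \cite{DF}. The duality formula of \cite{CT} is a supremum over bounded continuous functions. In this paper we use the (MOET) problem to show how far this supremum can be improved to a maximum.

Let $X\subset\R^d$ be a convex body, i.e.\ a compact convex set with nonempty interior $U$. Let $\cL$ be Lebesgue measure on $X$, and put $\varrho(y):=\mathrm{dist}(y,\partial X)$. Throughout, $F(s):=s\log s-s+1$, and
$$\cF(\gamma\vert\mu):=\int F\Big(\frac{d\gamma}{d\mu}\Big)d\mu\ \text{ if }\gamma\ll\mu,\qquad \cF(\gamma\vert\mu):=+\infty\ \text{ otherwise.}$$
For a finite measure $\bg$ on $X^2$, we write $\gamma_1,\gamma_2$ for its marginals and $(\gamma_x)$ for its disintegration with respect to $\gamma_1$. We call $\bg$ a \emph{martingale plan} if $\gamma_x$ has barycenter $x$ for $\gamma_1$-a.e.\ $x$. Given $c\in C(X^2)$ and finite measures $\mu_1,\mu_2$ on $X$, the (MOET) problem is to minimize
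$$\cE_M(\bg\vert\mu_1,\mu_2):=\cF(\gamma_1\vert\mu_1)+\cF(\gamma_2\vert\mu_2)+\int c\,d\bg$$
over martingale plans. By \cite[Theorems 1 and 4]{CT}, the minimum $\cE_M(\mu_1,\mu_2)$ is attained, and
\begin{equation}\label{duality}
\cE_M(\mu_1,\mu_2)=\sup_{(u,v)\in\Lambda}\cD(u,v),
\end{equation}
where
$$\cD(u,v):=\int(1-e^{-u})\,d\mu_1+\int(1-e^{v})\,d\mu_2$$
and $\Lambda$ is the set of $(u,v)\in C(X)\times C(X)$ such that
\begin{equation}\label{constraint}
u(x)\le p\big(v+c(x,\cdot)\big)
\end{equation}
for every $x\in X$ and every $p\in\cP(X)$ with barycenter $x$. Here $p(f):=\int f\,dp$, and $(u,-v)$ is the pair $(\varphi_1,\varphi_2)$ of \cite{CT}.

We work under the assumption
\begin{equation}\label{H}\tag{H}
\mu_i=f_i\cL,\qquad \mu_1\ne0,\qquad f_1\le A<\infty,\qquad f_2\ge a>0.
\end{equation}
Let $\Lambda_U$ be the set of pairs of Borel functions $u,v:U\to\R$, bounded from below, such that $e^v\in L^1(\mu_2)$ and \eqref{constraint} holds for $x\in U$ and $p\in\cP(U)$ with barycenter $x$. We will see in Lemma \ref{L-existence} that $\cD$ attains its maximum $\cE_M(\mu_1,\mu_2)$ on $\Lambda_U$. The second components of all maximizers agree a.e.\ with one function $v\in C(U)$, which we call \emph{the optimal potential}, and every optimal plan satisfies $\gamma_2=e^v\mu_2$. A bounded maximizer exists if and only if $v$ is bounded. In particular, if $v$ is unbounded then the supremum in \eqref{duality} is not attained.

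A \emph{modulus} is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. We write $c\in C^\omega$ if, for some constant $K$,
$$|c(x,y)-c(x',y')|\le K\big(\omega(|x-x'|)+\omega(|y-y'|)\big),$$
and we put
$$\Omega(r):=1+\int_{\min\{r,1\}}^1\frac{\omega(t)}{t}\,dt.$$
We call $X$ \emph{round} if it is uniformly convex of power type, in the sense that there are $K>0$ and $\alpha\in(0,1]$ with
$$\mathrm{diam}\Big\{y\in X: h\cdot y\ge\max_{z\in X}h\cdot z-t\Big\}\le Kt^\alpha\quad\text{for all }|h|=1,\ t>0.$$
Intervals, ellipsoids and $\ell^p$ balls with $1<p<\infty$ are round. Below, $K$ denotes a positive constant which may depend on all the data and may change from line to line.

Our first result gives the exact worst growth of the optimal potential on round bodies.

\begin{theorem}\label{T-round}
Let $X\subset\R^d$ be a convex body and let $\omega$ be a modulus.
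\begin{enumerate}
\item If $X$ is round, \eqref{H} holds and $c\in C^\omega$, then the optimal potential satisfies
$$v(y)\le K\sqrt{\Omega(\varrho(y))}\quad\text{for every }y\in U.$$
\item Whether or not $X$ is round, there is $c\in C^\omega$ such that the optimal potential for $\mu_1=\mu_2=\cL$ satisfies
$$v(y)\ge K^{-1}\sqrt{\Omega(\varrho(y))}-K$$
on an open segment in $U$ with an endpoint on $\partial X$.
\end{enumerate}
\end{theorem}

Thus the threshold is Dini continuity. It lies strictly between the continuity which suffices in \cite{LMS18} and the $C^2$ threshold of \cite{BLO}.

\begin{corollary}\label{C-Dini}
Let $X$ be round and let $\omega$ be a modulus. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\int_0^1\omega(t)t^{-1}dt<\infty$.
\item For all $c\in C^\omega$ and all $\mu_1,\mu_2$ satisfying \eqref{H}, $\cD$ has a bounded maximizer in $\Lambda_U$.
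\item For all $c\in C^\omega$ and $\mu_1=\mu_2=\cL$, $\cD$ has a bounded maximizer in $\Lambda_U$.
\end{enumerate}
If $d=1$, they are also equivalent to the following.
\begin{enumerate}[label=(\roman*),start=4]
\item For all $c\in C^\omega$ and all $\mu_1,\mu_2$ satisfying \eqref{H}, the supremum in \eqref{duality} is attained in $\Lambda$.
\end{enumerate}
\end{corollary}

Our second result shows that without roundness even $C^\infty$ costs do not suffice. It also determines how large the failure can be.

\begin{theorem}\label{T-cube}
\leavevmode
\begin{enumerate}
\item Let $X$ be any convex body. If \eqref{H} holds and $c$ is H\"older continuous, then the optimal potential satisfies
$$v(y)\le K+K\log\log\big(e+1/\varrho(y)\big)\quad\text{for every }y\in U.$$
\item Let $X$ be a cube in $\R^d$ with $d\ge3$, and let $m\in\{1,2,\dots,\infty\}$. There are $c\in C^m(X^2)$ and $\mu_1,\mu_2$ satisfying \eqref{H}, with $f_2$ also bounded above, whose optimal potential is unbounded. If $m<\infty$, they can be chosen so that
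$$v(y)\ge K^{-1}\log\log\big(e+1/\varrho(y)\big)-K$$
on an open segment in $U$ with an endpoint on $\partial X$.
\end{enumerate}
\end{theorem}

\begin{remark}
The upper bounds use the modulus of $c$ only in the second variable. Statement (iv) fails on the disc even for $c=0$ (Example \ref{E-disc}). In Theorem \ref{T-cube}(2), the density $f_1$ vanishes on part of the cube. We do not know whether Dini continuity implies boundedness on planar bodies which are not round.
\end{remark}

The upper bounds are proved as follows. Each source point $x$ carries an affine minorant $\ell$ of $v+c(x,\cdot)$, and it sends mass only to points where the two functions touch. We estimate the mass of those sources for which $\ell-c(x,\cdot)$ reaches a height $M$ somewhere in $X$. Moving these sources halfway towards the maximum points of suitable affine functions gives a set of comparable volume on which $v\ge M/2-K$. This set can receive mass only from sources of almost the same height, and the loss of height is controlled by $\omega$ at the diameter of a cap of $X$. We then iterate over levels, in the manner of De Giorgi. The volume estimate rests on the determinant inequality which also underlies McCann's displacement convexity \cite{McC}.

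For the lower bounds we construct infinite chains of cells accumulating at the boundary. Chains of intervals were used for the problem with prescribed marginals in \cite{BLO}. On the cube, a fixed finite family of cost profiles is reused many times, much as bidders outbid each other in the price wars of Bertsekas' auction algorithm \cite{Ber}.

Section 2 contains the optimality conditions, the construction of the optimal potential and the volume estimate. Section 3 proves the upper bounds. Section 4 gives the examples and the proof of Corollary \ref{C-Dini}.

\section{Preliminaries}

We write $|E|$ for the Lebesgue measure of $E$, and put $D:=\mathrm{diam}\,X$. In Sections 2 and 3 we assume \eqref{H}, and $\omega$ is a modulus such that
\begin{equation}\label{modulus}
|c(x,y)-c(x,y')|\le\omega(|y-y'|)\quad\text{for all }x,y,y'\in X.
\end{equation}
Every $c\in C(X^2)$ has such a modulus. Multiplying $\omega$ by a constant changes $\Omega$ by a bounded factor, so \eqref{modulus} is no restriction in Theorem \ref{T-round}(1).

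We will often use the following elementary fact. Let $Y\subset U$ be compact.
\begin{enumerate}[label=(B)]
\item The affine functions which are at most $K$ on a fixed neighborhood of $Y$, and at least $-K$ at some point of $Y$, form a bounded set.
\end{enumerate}

For $v\in C(U)$ bounded from below and $x\in U$, define
$$Rv(x):=\max\{\ell(x):\ell\text{ is affine and }\ell\le v+c(x,\cdot)\text{ on }U\}.$$
This is the value at $x$ of the convex envelope of $v+c(x,\cdot)$ on $U$. The maximum exists because a finite convex function on an open set has a supporting affine function at every point. Equivalently, $Rv(x)$ is the infimum of $p(v+c(x,\cdot))$ over finitely supported $p\in\cP(U)$ with barycenter $x$. Each of these envelopes is continuous on $U$, and the envelopes for $x$ and $x'$ differ by at most $\|c(x,\cdot)-c(x',\cdot)\|_\infty$. Hence $Rv\in C(U)$. Moreover, $(Rv,v)$ satisfies \eqref{constraint} on $U$, and
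$$\inf v+\min c\le Rv\le v+\max c.$$

The next lemma is the usual complementary slackness argument.

\begin{lemma}\label{L-slackness}
Let $(u,v)\in\Lambda_U$ and let $\bg$ be a martingale plan with $\cE_M(\bg\vert\mu_1,\mu_2)<\infty$. Then $\cD(u,v)\le\cE_M(\bg\vert\mu_1,\mu_2)$, with equality if and only if
\begin{equation}\label{OC}
\gamma_1=e^{-u}\mu_1,\qquad\gamma_2=e^v\mu_2,\qquad u(x)=\gamma_x\big(v+c(x,\cdot)\big)\ \text{ for $\gamma_1$-a.e. }x.
\end{equation}
\end{lemma}

\begin{proof}
Write $\gamma_i=\sigma_i\mu_i$. The plan is concentrated on $U^2$. Young's inequality reads $s\theta\le F(s)+e^\theta-1$, with equality exactly when $s=e^\theta$. It gives $v\in L^1(\gamma_2)$, and then \eqref{constraint} gives $u\in L^1(\gamma_1)$. Therefore
\begin{align*}
\cE_M(\bg\vert\mu_1,\mu_2)-\cD(u,v)={}&\int\big(F(\sigma_1)+e^{-u}-1+\sigma_1u\big)d\mu_1\\
&+\int\big(F(\sigma_2)+e^{v}-1-\sigma_2v\big)d\mu_2\\
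&+\int\big(\gamma_x(v+c(x,\cdot))-u(x)\big)d\gamma_1(x).
\end{align*}
All three integrands are nonnegative, and they vanish a.e.\ exactly when \eqref{OC} holds.
\end{proof}

\begin{lemma}\label{L-existence}
There is $v\in C(U)$, bounded from below, such that $(Rv,v)\in\Lambda_U$ and $\cD(Rv,v)=\cE_M(\mu_1,\mu_2)$. The second component of every maximizer of $\cD$ on $\Lambda_U$ equals $v$ a.e. Moreover, for $y,z\in U$ and $s\in[0,1]$,
\begin{equation}\label{semiconvex}
v((1-s)y+sz)\le(1-s)v(y)+sv(z)+2\omega(s|y-z|).
\end{equation}
\end{lemma}

\begin{proof}
Let $(u_n,v_n)\in\Lambda$ be a maximizing sequence in \eqref{duality}. For $x\in U$, choose an affine function $\ell^n_x\le v_n+c(x,\cdot)$ with $\ell_x^n(x)=Rv_n(x)\ge u_n(x)$. Replace $v_n$ by the smaller function $\sup_{x\in U}(\ell_x^n-c(x,\cdot))$. This preserves \eqref{constraint} on $U$ and does not decrease $\cD$. By \eqref{modulus} and the inequality $s\omega(r)\le\omega(sr)$, each function $\ell_x^n-c(x,\cdot)$ satisfies \eqref{semiconvex}. Hence so does $v_n$.

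The convex function $\psi_n:=\sup_x\ell_x^n$ satisfies $u_n\le\psi_n$ and $|v_n-\psi_n|\le\|c\|_\infty$ on $U$. Since $\cD(u_n,v_n)$ is bounded from below,
$$\int e^{\psi_n}d\cL+\int e^{-\psi_n}d\mu_1\le K.$$
The value of the convex function $e^{\psi_n}$ at the center of a ball is at most its mean over the ball. Thus the $\psi_n$ are locally uniformly bounded above in $U$. Fix a compact $Y\subset U$ with $\mu_1(Y)>0$. There are points $x_n\in Y$ with $\psi_n(x_n)\ge-K$. Applying (B) to supporting functions of $\psi_n$ at $x_n$, we find that the $\psi_n$, and hence the $v_n$, are uniformly bounded from below on $U$.

On a compact subset of $U$, the supremum defining $v_n$ can therefore be restricted to those $\ell_x^n$ which exceed a fixed constant somewhere on that subset. By (B) and \eqref{modulus}, the $v_n$ are locally equicontinuous. A subsequence converges locally uniformly to some $v\in C(U)$, which is bounded from below and satisfies \eqref{semiconvex}.

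Testing \eqref{constraint} with finitely supported measures gives $\limsup_nu_n\le Rv$. By Fatou's lemma, $e^v\in L^1(\mu_2)$ and $\cD(Rv,v)\ge\cE_M(\mu_1,\mu_2)$. Now apply Lemma \ref{L-slackness} to an optimal plan $\bg$. It shows that equality holds, and that the second component of every maximizer equals $\log(d\gamma_2/d\mu_2)$ a.e.
\end{proof}

We will use the superadditivity of the Monge--Amp\`ere measure \cite[Lemma 2.9]{Fig}: for convex $f,g:\R^d\to\R$ and compact $H\subset\R^d$,
\begin{equation}\label{MA}
|\partial(f+g)(H)|\ge|\partial f(H)|+|\partial g(H)|.
\end{equation}

\begin{lemma}\label{L-volume}
Let $\cA$ be a nonempty family of affine functions such that $\psi:=\sup\cA$ is finite on $U$, and let $\overline{\cA}$ be its closure. Let $E\subset U$ be a compact set of differentiability points of $\psi$. Let $Q\subset X$ be nonempty, compact and convex, and let $0<s<1$. Then there is a compact set $G\subset U$ with $|G|\ge s^d|E|$ such that every $y\in G$ can be written as $y=sx+(1-s)z$, where for some $\lambda\in\overline{\cA}$
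$$x\in\mathrm{conv}\{x'\in E:\lambda(x')=\psi(x')\},\qquad z\in Q,\qquad\lambda(z)=\max_Q\lambda.$$
\end{lemma}

\begin{proof}
We may assume $E\ne\emptyset$. The gradient of a convex function is continuous on the set where it exists, so $H:=\nabla\psi(E)$ is compact. Define
$$\phi(h):=\max_{x\in E}\big(h\cdot x-\psi(x)\big),\qquad\sigma(h):=\max_{z\in Q}h\cdot z.$$
Let $h=\nabla\psi(x_0)$ with $x_0\in E$. Then $\lambda(x):=h\cdot x-\phi(h)$ is the unique supporting affine function of $\psi$ at $x_0$. By (B), a sequence $\ell_n\in\cA$ with $\ell_n(x_0)\to\psi(x_0)$ has a convergent subsequence. Its limit supports $\psi$ at $x_0$, so $\lambda\in\overline{\cA}$.

The set $\partial\phi(h)$ is the convex hull of $\{x'\in E:\lambda(x')=\psi(x')\}$, and $\partial\sigma(h)$ is the set of maximum points of $\lambda$ on $Q$. Hence the compact set
$$G:=\partial\big(s\phi+(1-s)\sigma\big)(H)=\bigcup_{h\in H}\big(s\,\partial\phi(h)+(1-s)\,\partial\sigma(h)\big)$$
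has the required form. It lies in $U$ because $\mathrm{conv}\,E\subset U$. Finally, $\partial\phi(H)\supset E$, so \eqref{MA} gives $|G|\ge s^d|E|$.
\end{proof}

\section{Upper bounds for the optimal potential}

Let $v$ be the optimal potential, put $u:=Rv$, and let $\bg$ be an optimal plan. Then \eqref{OC} holds. Replace $c(x,y)$, $u(x)$ and $f_1(x)$ by $c(x,y)-c(x,x)$, $u(x)-c(x,x)$ and $e^{-c(x,x)}f_1(x)$. This preserves \eqref{H}, \eqref{modulus} and \eqref{OC}, with the same $v$ and $\bg$. We may therefore assume
$$|c(x,y)|\le\omega(|x-y|).$$
Fix $L>0$ with $|c|\le L/3$ and $v\ge-L/3$. Then $u\ge-2L/3$ and $\gamma_1\le Ae^L\cL$. In this section, ``large'' means larger than a constant depending only on the data.

A \emph{supporting pair} $(x,\ell)$ consists of a point $x\in U$ and an affine function $\ell\le v+c(x,\cdot)$ with $\ell(x)=u(x)$. Every $x\in U$ belongs to such a pair. Its \emph{contact set} is $\{y\in U:\ell(y)-c(x,y)=v(y)\}$. By \eqref{OC}, there is a Borel set $U_0\subset U$ of full $\gamma_1$-measure such that, for $x\in U_0$, the measure $\gamma_x$ has barycenter $x$ and is concentrated on the contact set of every supporting pair $(x,\ell)$.

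For $M\in\R$, let $\cS(M)$ be the set of supporting pairs with
$$\max_X\big(\ell-c(x,\cdot)\big)\ge M.$$
Let $E(M)$ be the set of their first components. By (B), it is closed in $U$. We call $\{y\in X:\ell(y)\ge-L\}$ the \emph{cap} of $\ell$. Let $r(M)$ be the supremum of the diameters of the caps of the pairs in $\cS(M)$, with $r(M):=0$ if $\cS(M)=\emptyset$. Finally, put
$$V(M):=\gamma_1(E(M)).$$
Both $r$ and $V$ are nonincreasing.

\begin{lemma}\label{L-feeding}
\leavevmode
\begin{enumerate}
\item Let $G\subset U$ be Borel. If every supporting pair whose contact set meets $G$ belongs to $\cS(M)$, then $a\int_Ge^v d\cL\le V(M)$.
\item $|\{v\ge M\}|\le a^{-1}e^{-M}V(M)$.
\item If $M$ is large, $y\in U$ and $V(M)\le\varrho(y)^d$, then $v(y)\le M+2\omega(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $x\in U_0\setminus E(M)$ we have $\gamma_x(G)=0$. Hence $a\int_Ge^vd\cL\le\gamma_2(G)\le V(M)$.

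(2) The set $G=\{v\ge M\}$ satisfies the hypothesis of (1).

(3) Suppose $v(y)>M+2\omega(D)$. By \eqref{semiconvex}, whenever $|h|<\varrho(y)$, one of the numbers $v(y+h)$, $v(y-h)$ is at least $M$. So $\{v\ge M\}$ contains at least half of the volume of the ball $B(y,\varrho(y))$. For large $M$ this contradicts (2).
\end{proof}

The following lemma is the main step. It holds on every convex body.

\begin{lemma}\label{L-key}
For large $M$,
$$V(M)\le Ke^{-M/2}\,V\big(M-8\omega(r(M))\big).$$
\end{lemma}

\begin{proof}
We may assume $\cS(M)\ne\emptyset$. Put $r:=r(M)$ and $\kappa:=\omega(r)\le\omega(D)$. Let $\cA$ be the set of second components of the pairs in $\cS(M)$, and put $\psi:=\sup\cA$.

Let $(x,\ell)\in\cS(M)$. The cap of $\ell$ contains $x$, the contact set, and the maximum points of $\ell-c(x,\cdot)$. On the cap we have $|c(x,\cdot)|\le\kappa$, and outside it we have $\ell<-L\le v$. Hence the inequalities
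\begin{equation}\label{family}
\lambda\le v+\kappa\ \text{ on }U,\qquad\max_X\lambda\ge M-\kappa
\end{equation}
hold for every $\lambda\in\cA$, and so for every $\lambda\in\overline{\cA}$. In particular $\psi$ is finite on $U$. Also $\psi\ge u$ on $E(M)$.

Let $E\subset E(M)\cap U_0$ be a compact set of differentiability points of $\psi$. Apply Lemma \ref{L-volume} with $Q=X$ and $s=1/2$, and let $y\in G$. Then $y=(x+z)/2$, where $z$ maximizes some $\lambda\in\overline{\cA}$ on $X$, and $x$ is a convex combination of finitely many points $x_i\in E$ with $\lambda(x_i)=\psi(x_i)$. We have
$$\lambda(x_i)\ge u(x_i)>-L,\qquad\lambda(z)\ge M-\kappa>-L.$$
So the cap of any $\ell\in\cA$ close enough to $\lambda$ contains $z$ and all the $x_i$. Thus $|x_i-z|\le r$ and $|y-z|\le r$. Moreover, \eqref{family} gives
\begin{equation}\label{high}
v(y)\ge\lambda(y)-\kappa\ge M/2-K.
\end{equation}

Let $(x',\ell')$ be any supporting pair whose contact set contains $y$. We claim that it belongs to $\cS(M-8\kappa)$. Consider the affine function $\lambda':=\ell'-c(x',z)$. By \eqref{modulus} and \eqref{family},
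$$\lambda'(y)\ge v(y)-\kappa\ge\lambda(y)-2\kappa.$$
Since $x_i\in E(M)\cap U_0$, the measure $\gamma_{x_i}$ is concentrated within distance $r$ of $x_i$, and hence within distance $2r$ of $z$. At such points $\lambda'\le v+2\kappa$. Therefore
$$\lambda'(x_i)=\gamma_{x_i}(\lambda')\le\gamma_{x_i}(v)+2\kappa\le u(x_i)+3\kappa\le\lambda(x_i)+3\kappa.$$
Taking the convex combination gives $\lambda'(x)\le\lambda(x)+3\kappa$. Since $z=2y-x$, we obtain
$$\ell'(z)-c(x',z)=2\lambda'(y)-\lambda'(x)\ge\lambda(z)-7\kappa\ge M-8\kappa.$$
This proves the claim.

By Lemma \ref{L-feeding}(1) and \eqref{high}, $|G|\le Ke^{-M/2}V(M-8\kappa)$. On the other hand, $\gamma_1(E)\le Ae^L2^d|G|$. Since $\psi$ is differentiable $\gamma_1$-a.e., the supremum of $\gamma_1(E)$ over all such $E$ is $V(M)$.
\end{proof}

Roundness enters only through the next lemma.

\begin{lemma}\label{L-caps}
Let $X$ be round with exponent $\alpha$, and put $\beta:=\alpha/(4d)$. If $M$ is large, $S\ge M/3$ and $V(M)\le e^{-S}$, then
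$$r\big(M+2\omega(e^{-\beta S})\big)\le e^{-\beta S}.$$
\end{lemma}

\begin{proof}
Put $\delta:=2\omega(e^{-\beta S})$ and $s:=e^{-S/d}$. Let $(x,\ell)\in\cS(M+\delta)$, and let $z$ be a maximum point of $w:=\ell-c(x,\cdot)$ on $X$. The set $z+s(U-z)\subset U$ has volume $e^{-S}|X|$. By Lemma \ref{L-feeding}(2), this exceeds $|\{v\ge M\}|$ for large $M$. So the set contains a point where $w\le v<M$, and hence
$$w(z)-M\le sD|\nabla\ell|+\omega(sD).$$
Since $S$ is large, $\omega(sD)\le\delta/2\le(w(z)-M)/2$. Thus $|\nabla\ell|\ge(w(z)-M)/(2sD)$.

By concavity, $\delta\ge2\omega(1)e^{-\beta S}$. The height of the cap of $\ell$ is therefore at most
\begin{align*}
\frac{\max_X\ell+L}{|\nabla\ell|}&\le2sD\,\frac{w(z)+2L}{w(z)-M}\le2sD\Big(1+\frac{M+2L}{\delta}\Big)\\
&\le KSe^{-(1/d-\beta)S}\le e^{-S/(2d)}.
\end{align*}
By roundness, its diameter is at most $Ke^{-2\beta S}\le e^{-\beta S}$.
\end{proof}

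\begin{proof}[Proof of Theorem \ref{T-round}(1)]
Fix a large $M_0\ge10\omega(1)$ and put $S_{-1}:=0$. For $k\ge0$ define
$$S_k:=S_{k-1}+M_k/3,\qquad M_{k+1}:=M_k+10\,\omega(e^{-\beta S_k}).$$
We claim that $V(M_k)\le e^{-S_k}$. For $k=0$ this follows from Lemma \ref{L-key} and $V\le\gamma_1(X)$. If it holds for $k$, then Lemma \ref{L-caps} gives $r(M_{k+1})\le e^{-\beta S_k}$. Hence $M_{k+1}-8\omega(r(M_{k+1}))\ge M_k$, and Lemma \ref{L-key} gives
$$V(M_{k+1})\le e^{-M_{k+1}/3}V(M_k)\le e^{-S_{k+1}}.$$

Since $M_{k+1}\le2M_k$, we also have
$$M_{k+1}^2-M_k^2\le30M_k\,\omega(e^{-\beta S_k})\le90\int_{S_{k-1}}^{S_k}\omega(e^{-\beta s})\,ds.$$
Summing and substituting $t=e^{-\beta s}$, we get
$$M_k^2\le M_0^2+90\beta^{-1}\Omega(e^{-\beta S_{k-1}}).$$

Given $y\in U$, let $k\ge0$ be the least integer with $e^{-S_k}\le\varrho(y)^d$. If $k\ge1$, then $\varrho(y)<1$ and $e^{-\beta S_{k-1}}>\varrho(y)^{\beta d}\ge\varrho(y)$. So in all cases $M_k^2\le K\Omega(\varrho(y))$. By Lemma \ref{L-feeding}(3), $v(y)\le M_k+2\omega(D)$, which proves the assertion.
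\end{proof}

On a general body the caps need not shrink. We then apply Lemma \ref{L-volume} to small sets $Q$.

\begin{proof}[Proof of Theorem \ref{T-cube}(1)]
We may take $\omega(t)=Kt^\theta$ with $0<\theta\le1$. Let $M$ be large, and put $s:=e^{-M/(4d)}$ and $b:=\theta/(5d)$. Cover $X$ by at most $Ks^{-d}$ nonempty compact convex sets $Q\subset X$ of diameter at most $s$.

Fix one such $Q$ and a point $q\in Q$. Consider the supporting pairs $(x,\ell)$ with $\max_Q(\ell-c(x,\cdot))\ge M$. Let $E_Q$ be the set of their first components. It is closed in $U$, and the sets $E_Q$ cover $E(M)$. Suppose $E_Q\ne\emptyset$, and let $\cA$ consist of the functions $\ell-c(x,q)$ for these pairs. Then $\psi:=\sup\cA\ge-L$ on $E_Q$, and every $\lambda\in\overline{\cA}$ satisfies
$$\lambda\le v+\omega(|\cdot-q|)\ \text{ on }U,\qquad\max_Q\lambda\ge M-\omega(s).$$
Apply Lemma \ref{L-volume} to a compact set $E\subset E_Q$ of differentiability points of $\psi$. Every point $y=sx+(1-s)z$ of $G$ satisfies $|y-q|\le s(D+1)$. Hence
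$$v(y)\ge-sL+(1-s)(M-\omega(s))-\omega(s(D+1))\ge M-e^{-bM}.$$
It follows that $|E_Q|\le s^{-d}|\{v\ge M-e^{-bM}\}|$.

Summing over $Q$ and using Lemma \ref{L-feeding}(2), we obtain for large $M$
$$V(M)\le Ks^{-2d}e^{-M}V(M-e^{-bM})\le e^{-1}V(M-e^{-bM}).$$
By monotonicity, $V(M')\le e^{-1}V(M'-e^{-bM})$ for all $M'\ge M$. Iterating between $M$ and $M+1$ gives
$$V(M+1)\le\exp\big(-\lfloor e^{bM}\rfloor\big)\gamma_1(X).$$
Given $y\in U$, take $M=K+b^{-1}\log\log(e+1/\varrho(y))$ with $K$ large. Then $V(M+1)\le\varrho(y)^d$, and Lemma \ref{L-feeding}(3) completes the proof.
\end{proof}

\section{Examples}

In each example we construct a pair $(u,v)\in\Lambda_U$ with $v$ continuous, and a martingale plan of finite energy, which satisfy \eqref{OC}. By Lemmas \ref{L-slackness} and \ref{L-existence}, the plan is then optimal and $v$ is the optimal potential.

\begin{example}[Equal uniform measures: proof of Theorem \ref{T-round}(2)]\label{E-Dini}
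We cut $X$ into layers which accumulate at the boundary. Each layer will supply the mass missing in the next one.

\smallskip
\emph{Step 1: the layers.} Let $t$ be an affine function with $|\nabla t|=1$ and $\min_Xt=0$. Put
$$t_0:=\max_Xt,\qquad\tau:=\frac1{2(d+1)},\qquad\vartheta:=\frac1{2(d+2)}.$$
Let $\eta_0\ge\eta_1=\eta_2=\cdots$ be positive numbers, to be fixed in Step 3, with $\eta_0<\tau/2$ and $de^{\omega(t_0)}\eta_0\le1/2$. Starting from $M_0:=0$, define
$$t_{k+1}:=\eta_ke^{-2M_k}t_k,\qquad M_{k+1}:=M_k+\omega(t_{k+1}).$$
Let $X_k:=X\cap\{t\le t_k\}$ and $Y_k:=X_k\setminus X_{k+1}$. The layers $Y_k$, $k\ge0$, cover $U$.

Let $o_k$ be the centroid of $X_k$, and put $B_k:=\frac12(o_k+X_k)$. Minkowski's inclusion \cite[Section 2.3]{Sch} states that
\begin{equation}\label{Minkowski}
o_k-X_k\subset d\,(X_k-o_k).
\end{equation}
It gives $t_k/(d+1)\le t(o_k)\le dt_k/(d+1)$. Hence $\tau t_k\le t\le(1-\tau)t_k$ on $B_k$, and $B_k\subset Y_k\cap U$.

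The closure of $Y_k$ contains a homothetic copy of $X_k$ with ratio $1-t_{k+1}/t_k$. So $|X_{k+1}|\le d\,(t_{k+1}/t_k)|X_k|$, and
\begin{equation}\label{decay}
e^{M_{k+1}}|X_{k+1}|\le de^{\omega(t_0)}\eta_ke^{-M_k}|X_k|\le\tfrac12e^{M_k}|X_k|.
\end{equation}

\smallskip
\emph{Step 2: the potential and the cost.} Define
$$g_k:=\omega(t_k)\Big(1-\frac t{t_k}\Big)_+,\qquad\varphi:=\sum_{k\ge1}g_k,\qquad\ell_k:=\sum_{i=1}^k\omega(t_i)\Big(1-\frac t{t_i}\Big),$$
with $\ell_0:=0$. The sum defining $\varphi$ is locally finite on $U$. On $Y_k$ we have $0\le\varphi=\ell_k\le M_k\le k\omega(t_0)$. By \eqref{decay}, $\int(1+\varphi)e^\varphi d\cL<\infty$.

Choose a $(1/t_{k+1})$-Lipschitz function $\zeta_k:\R\to[0,1]$ which equals $1$ on $[\tau t_k,(1-\tau)t_k]$ and vanishes outside $(t_{k+1},t_k)$. This is possible because $t_{k+1}<\tau t_k/2$. Put
$$c_0(x,y):=-\sup_{k\ge0}\zeta_k(t(x))\,g_{k+1}(y).$$
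The $k$-th function in this supremum takes values in $[0,\omega(t_{k+1})]$, and it is $\omega(t_{k+1})/t_{k+1}$-Lipschitz in each variable. By concavity of $\omega$, it has modulus $\omega$ in each variable. Hence $c_0\in C^\omega$.

For $x\in Y_k$ and $y\in U$ we have
\begin{equation}\label{contact1}
\ell_k(y)-c_0(x,y)=\ell_k(y)+\zeta_k(t(x))g_{k+1}(y)\le\varphi(y).
\end{equation}
Equality holds for all $y\in Y_k$. If $x\in B_k$, it also holds for all $y\in Y_{k+1}$.

\smallskip
\emph{Step 3: the exchange between layers.} Put $\Delta:=e^\varphi-e^{-\varphi}$. Let $m_k>0$ and $b_k\in X_{k+1}$ be the mass and the barycenter of $\Delta\mathbf 1_{X_{k+1}}\cL$. By \eqref{decay},
$$m_k\le\sum_{i>k}e^{M_i}|X_i|\le2de^{\omega(t_0)}\eta_ke^{-M_k}|X_k|.$$
Choose a smooth function $s_k\ge0$ supported in $o_k+\vartheta(X_k-o_k)$, with integral $(1+\vartheta)m_k/\vartheta$, and bounded by twice its mean over this set. Define
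$$T_k(x):=x+\vartheta(x-b_k),\qquad s_k^*:=(1+\vartheta)^{-d-1}s_k\circ T_k^{-1}.$$
Thus $s_k^*\cL$ is the image of $(1+\vartheta)^{-1}s_k\cL$ under $T_k$, and
\begin{equation}\label{split}
x=\frac1{1+\vartheta}T_k(x)+\frac{\vartheta}{1+\vartheta}b_k.
\end{equation}
We have $T_k(x)-o_k=(1+\vartheta)(x-o_k)+\vartheta(o_k-b_k)$ and $\vartheta(1+\vartheta)+d\vartheta\le1/2$. By \eqref{Minkowski}, both $s_k$ and $s_k^*$ are supported in $B_k$. Moreover,
$$s_k,\ s_k^*\le K_0\eta_ke^{-M_k},$$
where $K_0$ depends only on $d$ and $\omega(t_0)$.

First fix $\eta_0$ so that also $K_0\eta_0\le1/2$. This fixes $t_1$. Then fix $\eta_1\le\eta_0$ with $K_0\eta_1\le\tau\omega(t_1)$. With these choices, $s_k\le e^{-\varphi}/2$ for every $k$. For $k\ge1$ we also have $\Delta\ge\varphi\ge g_1\ge\tau\omega(t_1)\ge s_k^*$ on $B_k$. Hence the functions
$$h_k:=\Delta\mathbf 1_{Y_{k+1}}+s_{k+1}-s^*_{k+1},\qquad k\ge0,$$
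are nonnegative, and $h_k$ vanishes outside $Y_{k+1}$. By \eqref{split}, $s_{k+1}-s_{k+1}^*$ has integral $m_{k+1}$ and first moment $m_{k+1}b_{k+1}$. These are also the integral and first moment of $\Delta\mathbf 1_{X_{k+2}}$. Therefore $h_k\cL$ has mass $m_k$ and barycenter $b_k$.

\smallskip
\emph{Step 4: the plan.} Let $\bg$ leave the mass $(e^{-\varphi}-\sum_ks_k)\cL$ in place, and move the mass $s_k\cL$ by the kernel
$$p^k_x:=\frac1{1+\vartheta}\delta_{T_k(x)}+\frac{\vartheta}{1+\vartheta}\,\frac{h_k\cL}{m_k}.$$
By \eqref{split}, $\bg$ is a martingale plan. Its first marginal is $e^{-\varphi}\cL$. On $Y_k$ with $k\ge1$, its second marginal has density
$$e^{-\varphi}-s_k+s_k^*+h_{k-1}=e^{-\varphi}+\Delta=e^\varphi.$$
On $Y_0$, where $\varphi=0$, the density is $1-s_0+s_0^*$. Thus $\gamma_2=e^{\varphi+q}\cL$, where $q:=\log(1-s_0+s_0^*)$ is smooth and supported in $B_0$.

Put
$$c(x,y):=c_0(x,y)-q(y),\qquad u:=\varphi,\qquad v:=\varphi+q.$$
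Then $c\in C^\omega$ and $v+c(x,\cdot)=\varphi+c_0(x,\cdot)$. By \eqref{contact1} and its equality cases, $(u,v)\in\Lambda_U$ and \eqref{OC} holds with $\mu_1=\mu_2=\cL$. The energy of $\bg$ is finite by Step 2. Hence $v$ is the optimal potential.

\smallskip
\emph{Step 5: the growth.} For $k\ge1$ we have $M_k\ge\omega(t_1)>0$, so
$$\int_{t_{k+1}}^{t_k}\frac{\omega(r)}r\,dr\le\omega(t_k)\Big(2M_k+\log\frac1{\eta_1}\Big)\le K\omega(t_k)M_k\le K(M_k^2-M_{k-1}^2).$$
Summing gives $\Omega(t)\le K+KM_k^2$ on $Y_k$. On the same set, $t\le t_i/2$ for $i<k$, so
$$\varphi\ge\tfrac12M_{k-1}\ge\tfrac12\big(M_k-\omega(t_0)\big).$$
Hence $v\ge K^{-1}\sqrt{\Omega(t)}-K$ on $U$. Finally, take a segment from a point of $X\cap\{t=0\}$ to a point of $U$. Along it $t\le K\varrho$, because $\varrho$ is concave on $X$. Thus $\Omega(\varrho)\le\Omega(t)+K$ on the segment, and Theorem \ref{T-round}(2) follows. \qed
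\end{example}

\begin{proof}[Proof of Corollary \ref{C-Dini}]
Condition (i) means that $\Omega$ is bounded. If $v$ is bounded, so is $Rv$. Hence Theorem \ref{T-round} and Lemma \ref{L-existence} give (i)$\Rightarrow$(ii)$\Rightarrow$(iii)$\Rightarrow$(i). Clearly (iv) implies (ii).

Let $d=1$, say $X=[0,1]$, and assume (ii), so that $v$ is bounded. In \eqref{semiconvex} take $z=1/2$, and let $y\to0$ along a sequence on which $v$ tends to $l:=\liminf_{y\to0}v(y)$. For $0<s\le1$ we get
$$v(s/2)\le(1-s)l+sv(1/2)+2\omega(s/2).$$
So $v$ has the limit $l$ at $0$. In the same way it has a limit at $1$, and it extends continuously to $X$. Let $u(x)$ be the value at $x$ of the convex envelope of $v+c(x,\cdot)$ on $X$. The convex envelope of a continuous function on a compact interval is continuous, so $u\in C(X)$. Then $(u,v)\in\Lambda$ and $u=Rv$ on $U$. This proves (iv).
\end{proof}

\begin{example}[Smooth costs on a cube: proof of Theorem \ref{T-cube}(2)]\label{E-cube}
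The problem is invariant under affine changes of variables. It is enough to treat $d=3$. For larger $d$, multiply the measures by Lebesgue measure in the remaining coordinates, let $c,u,v$ be independent of these coordinates, and let the plan leave them fixed. We take
$$X=[-1,1]\times[0,2]^2,\qquad t(y):=y_2+y_3.$$

The potential will blow up along the edge $\{t=0\}$. Each of its cells will lie in the union of a thin tube along this edge and two spikes. The spikes reach about $N$ times farther from the edge than the tube, and their width is about $N^{-2}$. Since the edge has codimension two, the tube and the spikes have comparable volumes. The spikes allow the cell to receive its mass from a much larger set.

\smallskip
\emph{Step 1: the cost.} For $n\ge1$, put
$$N_n:=20^n,\qquad P_n:=N_n^{2\min\{m,n\}+2}.$$
For $1\le j\le N_n$, choose intervals $I_{n,j}$ of length $2^{-n}/(20N_n)$ and $J_{n,j}$ of length $N_n^{-2}$. We require that all their closed concentric doubles are pairwise disjoint, with $2I_{n,j}\subset(0,1/5)$ and $2J_{n,j}\subset(1/2,1)$. This is possible because the total lengths of the doubles are $1/10$ and $2/19$.

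By rescaling a fixed bump function, choose smooth $\zeta_{n,j},\chi_{n,j}:\R\to[0,1]$ as follows. The function $\zeta_{n,j}$ equals $1$ on $I_{n,j}$ and is supported in $2I_{n,j}$. The function $\chi_{n,j}$ is even, equals $1$ on $\pm J_{n,j}$, and is supported in the doubles of these two intervals. Define
$$c(x,y):=-\sum_{n\ge1}\frac1{P_n}\sum_{j=1}^{N_n}\zeta_{n,j}(x_1)\chi_{n,j}(y_1).$$
The derivatives of order $i$ of each product are at most $K_iN_n^{2i}$ in absolute value. For every finite $i\le m$, the series $\sum_nN_n^{2i+1}/P_n$ converges. Hence $c\in C^m(X^2)$.

\smallskip
\emph{Step 2: the potential.} Divide the integers $k\ge1$ into consecutive blocks. The $n$-th block has $P_nN_n$ elements, and along it the label $j$ runs $P_n$ times through $1,\dots,N_n$. For a fixed $k$ with block $n$ and label $j$, we abbreviate
$$N=N_n,\quad\varepsilon=1/P_n,\quad I=I_{n,j},\quad J=J_{n,j},\quad\chi=\chi_{n,j}.$$
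Start from $M_0:=0$, $H_0:=1/2$ and $\ell_0=w_0:=0$. For $k\ge1$ define
\begin{gather*}
M_k:=M_{k-1}+\frac\varepsilon N,\qquad d_k:=\frac{H_{k-1}}{10n},\qquad H_k:=\frac{\varepsilon d_k}5,\\
\ell_k:=M_k-\frac t{d_k},\qquad w_k(y):=\ell_k(y)+\varepsilon\chi(y_1).
\end{gather*}
Then $M_k\le n$, with equality at the end of the $n$-th block. Also $H_k\le H_{k-1}/50$ and $d_{k+1}\le d_k/50$, and
\begin{equation}\label{negative}
w_k\le0\quad\text{on }\{t\ge H_{k-1}\}.
\end{equation}
Thus $v:=\sup_{k\ge0}w_k$ is locally a finite maximum on $U$. It is continuous, nonnegative and even in $y_1$. The cells $G_k:=\{y\in U:v(y)=w_k(y)\}$ cover $U$. They overlap in null sets, because the $w_k$ have distinct slopes in $t$.

\smallskip
\emph{Step 3: the shape of the cells.} Let $k\ge1$. On $G_k$ we have $w_k\ge\ell_{k-1}$, so $t/(2d_k)\le\varepsilon/N+\varepsilon\chi(y_1)$. Equivalently,
$$t\le10H_k\big(N^{-1}+\chi(y_1)\big)\le20H_k\quad\text{on }G_k.$$
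The support of $\chi$ has length at most $4N^{-2}$, and the triangle $\{y_2,y_3\ge0,\ t\le r\}$ has area $r^2/2$. Hence
\begin{equation}\label{cell}
|G_k|\le900\,H_k^2N^{-2},\qquad|v-M_k|\le4\ \text{ on }G_k.
\end{equation}

Put $Q_k:=(H_k,2H_k)^2$. We claim that
\begin{equation}\label{spikes}
(J\cup-J)\times Q_k\subset G_k.
\end{equation}
On this set $w_k\ge M_k+\varepsilon-4H_k/d_k>M_k$. For $i>k$ we have $w_i\le0$ there, by \eqref{negative}. If $i<k$ has the same block and label as $k$, then $i\le k-N$, so $w_i\le M_i+\varepsilon\le M_k$. For every other $i<k$, we have $w_i=\ell_i\le M_k$ on this set. This proves \eqref{spikes}. Similarly, \eqref{negative} shows that $G_0$ contains the box $W:=(-1,-1/2)\times Q_0$.

\smallskip
\emph{Step 4: the plan.} Let $\nu_k$ be the uniform probability measure on $G_k$. By symmetry, its barycenter has the form $(0,b_k)$ with $b_k\in\R^2$.

Let $k\ge1$. For $\xi\in I$, let $\pi_\xi$ be the convex combination of the uniform distributions on $J$ and $-J$ which has mean $2\xi$. It exists because $0<2\xi<1/2$. Put $Z_k:=I\times\frac12(b_k+Q_k)$. For $x=(\xi,\frac12(b_k+z))\in Z_k$, define
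$$p_x:=\tfrac12\nu_k+\tfrac12\,\pi_\xi\otimes\delta_z.$$
For $k=0$, put $Z_0:=\frac12((0,b_0)+W)$. For $x=\frac12((0,b_0)+z)\in Z_0$, define $p_x:=\frac12\nu_0+\frac12\delta_z$.

In all cases, $p_x$ has barycenter $x$ and is concentrated on $G_k$. The boxes $Z_k\subset U$ are pairwise disjoint. Indeed, $x_1<0$ on $Z_0$, while $x_1>0$ and $H_k\le t\le12H_k$ on $Z_k$ for $k\ge1$.

Let $\gamma_1$ spread the mass $2e^{M_k}|G_k|$ uniformly over $Z_k$, for each $k\ge0$. Let $\bg$ be the martingale plan with first marginal $\gamma_1$ and kernel $p_x$. Since $M_k\le k$ and $H_k\le50^{-k}$, \eqref{cell} gives
\begin{equation}\label{finite}
\sum_k(1+M_k)e^{M_k}|G_k|<\infty,
\end{equation}
so $\bg$ is finite. For $k\ge1$, half of the mass sent from $Z_k$ has density $e^{M_k}$ on $G_k$. The other half lies in the set \eqref{spikes}, with density at most $e^{M_k}|G_k|N^2H_k^{-2}\le900e^{M_k}$. On $G_0$, the density of $\gamma_2$ lies between $1$ and $1+|G_0|/|W|$.

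\smallskip
\emph{Step 5: the measures.} Define
$$u:=Rv,\qquad\mu_1:=e^u\gamma_1,\qquad\mu_2:=e^{-v}\gamma_2.$$
By Step 4 and \eqref{cell}, the density of $\mu_2$ is bounded above and away from zero.

For $x\in Z_k$ we have $\ell_k-c(x,\cdot)=w_k\le v$, with equality on $G_k$. Therefore
$$\ell_k(x)\le u(x)\le p_x\big(v+c(x,\cdot)\big)=\ell_k(x)\le M_k.$$
For $k\ge1$, the density of $\mu_1$ on $Z_k$ is thus at most
$$\frac{2e^{2M_k}|G_k|}{|I|H_k^2/4}\le\frac{7200\,e^{2n}}{N^2|I|}=144000\Big(\frac{2e^2}{20}\Big)^n\le144000.$$
It is also bounded on $Z_0$. So \eqref{H} and \eqref{OC} hold. By \eqref{cell} and \eqref{finite}, $(u,v)\in\Lambda_U$ and $\bg$ has finite energy. Hence $v$ is the optimal potential.

\smallskip
\emph{Step 6: the growth.} Let $k$ be the last element of the $n$-th block. On $U\cap\{t\le H_k\}$ we have $v\ge\ell_k\ge n-1$. Thus $v$ is unbounded. If $m<\infty$, then $P_i\le20^{(2m+2)i}$, and
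$$H_k=\frac12\prod_{i=1}^n(50\,iP_i)^{-P_iN_i}\ge\exp(-e^{Kn}).$$
Hence $v\ge K^{-1}\log\log(e+1/t)-K$ on $U$. On the segment $\{(0,r,r):0<r<1\}$ we have $t=2\varrho$. This proves Theorem \ref{T-cube}(2). \qed
\end{example}

\begin{example}[Bounded potentials on the disc need not extend continuously]\label{E-disc}
Let $X$ be the closed unit disc and let $c=0$. Choose affine functions $\ell_n$ with $\max_X\ell_n=1$, such that the caps $X\cap\{\ell_n\ge0\}$ are pairwise disjoint and converge to a point $z\in\partial X$. Then $v:=\sup_n(\ell_n)_+$ is convex and takes values in $[0,1]$.

Put $u:=v$, $\mu_1:=e^v\cL$ and $\mu_2:=e^{-v}\cL$. By Jensen's inequality $(u,v)\in\Lambda_U$, and the plan which leaves $\cL$ in place satisfies \eqref{OC}. So $v$ is the optimal potential. It has no limit at $z$, and therefore the supremum in \eqref{duality} is not attained in $\Lambda$. Thus the restriction $d=1$ in Corollary \ref{C-Dini}(iv) cannot be dropped.
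\end{example}

\end{document}
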